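# A Max-Flow Min-Cut Theorem for Dynamic Routing under Markovian Sensing Faults with Arbitrary Readings

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic routing needs sensors because link capacities are uncertain, yet the sensors are often wrong. We determine how much demand the best routing policy can then carry. The network is acyclic, with one origin and one destination. Each link discharges at least at a guaranteed rate, and the vector of guarantees is known only to lie in a given set. Sensors fail and recover according to a known finite-state Markov chain. Faults are unannounced, and faulty readings are arbitrary and may anticipate future faults. We show that the critical demand is the smallest min-cut capacity of the componentwise minimum of capacity vectors that can be confused through an avoidance coupling of the fault chain. Above it, every policy can be forced into linear growth of the densities. Below it, a policy keeps the densities $O(\log t)$ with probability arbitrarily close to one, given a bound on the initial state. On parallel links, a policy keeps their long-run mean bounded from every initial state. Three consequences are: (i) the fraction of faulty readings does not determine resilience, and two sensors that are both wrong 99% of the time can give the throughput of perfect ones; (ii) identical independent sensors with exponential lifetimes and $d$-stage Erlang repairs give full throughput below fault probability $d/(d+1)$ and are useless from there on; (iii) for identical two-state sensors, independence is the worst dependence structure.

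## 1 Introduction

Route guidance and traffic diversion act on measured congestion, and in practice a large share of the measurements is wrong. Xie and Jin [1] modeled this with two parallel links whose sensors switch on and off according to a Markov chain. A faulty sensor reads zero, and traffic follows a logit rule that takes the readings at face value. They bounded the guaranteed throughput of this rule, which they called the resilience score, and pointed to the lack of fault-tolerant routing algorithms. They also asked about larger networks, other policies and other kinds of faults. Behind these questions lies a basic one: how much of the loss is due to the routing rule, and how much is unavoidable?

In this paper, we find the unavoidable loss for worst-case faulty readings on acyclic networks with one origin and one destination. We keep the Markovian timing of faults from [1] and optimize over all policies, including those with memory. An operator who knew the capacities could use a fixed maximum flow and ignore the sensors. We therefore let the guaranteed capacities range over an uncertainty set.

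With accurate measurements, feedback attains the min-cut capacity without knowledge of the network parameters [2], and max-weight policies are throughput-optimal in stochastic and adversarial settings [3, 4]. Tang and Jin [5] extended the approach of [1] to acyclic networks. They proved max-flow min-cut results for an operator who knows the capacities or observes the disruption mode. Xu and Zhong [6] studied scheduling through a known memoryless noisy channel, where unlimited memory removes all loss whenever the channel is informative. Secure estimation and detection do allow arbitrary readings, typically on a fixed set of sensors, and break down once half of the sensors are corrupted [7, 8]. To our knowledge, the optimal throughput under recurrent faults with arbitrary readings was unknown even for two links.

Our analysis rests on one observation. Two explanations of the same readings may disagree about a link only if they never declare its sensor healthy at the same time. Each explanation must also be a statistically credible run of the fault chain. Ambiguity is therefore possible exactly when copies of the chain can be coupled to avoid one another. This is a variant of the avoidance couplings of Angel, Holroyd, Martin, Wilson and Winkler [9]. Its role resembles that of symmetrizability for arbitrarily varying channels [10] and of optimal transport in adversarial hypothesis testing [11].

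The main difficulty is to route well without ever resolving the ambiguity. As in set-membership estimation [12], our policy keeps all credible trajectories. From them it extracts a pessimistic service rate for each link. We prove that these rates leave enough capacity on every cut, whatever the readings. The policy then applies the logit rule to virtual densities, in the manner of virtual queues [13]. We make no claim of computational efficiency.

The contributions are (i) an exact formula for the critical demand, (ii) policies that work at every smaller demand, with logarithmic densities on acyclic networks and first-moment stability on parallel links, and (iii) sharp thresholds for several fault processes. Section 2 defines the model. Section 3 proves the formula, and Section 4 evaluates it. Section 5 lists what remains open.

## 2 Dynamic flow model with arbitrary faulty readings

Consider an acyclic network with one origin, one destination and links $1,\dots,n$. Let $\mathcal P$ be the set of routes from origin to destination. Every link lies on a route, and the links are numbered so that each route visits them in increasing order. A *cut* is a set of links that meets every route. The min-cut capacity of a vector $F$ is
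$$C(F)=\min_{K\text{ a cut}}\ \sum_{k\in K}F_k .$$
The links are *parallel* if every route is a single link, in which case $C(F)=\sum_kF_k$.

The origin receives a constant demand $\eta>0$. At time $t$, a fraction $\mu_P(t)$ is sent along route $P$ and stays on it. The flow *assigned* to link $k$ is $u_k(t)=\eta\sum_{P\ni k}\mu_P(t)$. The density $X_k=\sum_PX_{kP}$ and the outflow $f_k=\sum_Pf_{kP}$ are sums of nonnegative route components, with
$$\frac{d}{dt}X_{kP}(t)=f_{k'P}(t)-f_{kP}(t).\tag{1}$$
Here $k'$ precedes $k$ on $P$; for the first link of $P$, replace $f_{k'P}$ by $\eta\mu_P$. We assume only that
$$F_k\big(1-e^{-X_k(t)}\big)\le f_k(t)\le M.\tag{2}$$
Thus the flow function of [1] is a service guarantee, as in network calculus [14]. A link may discharge faster and may serve the routes in any order.

The capacity vector $F$ is an unknown element of a known nonempty set $\mathcal F\subseteq[F_{\min},M]^n$, where $F_{\min}>0$. Raising an entry of $F$ permits no new behavior in (2). We therefore take $\mathcal F$ to be closed under raising entries up to $M$. The constant $M$ is a crude physical limit. We assume $M>2\inf_{F\in\mathcal F}C(F)$ and consider demands $\eta\le M/2$, a range that contains the critical demand.

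The fault mode $S(t)$ is an irreducible, right-continuous Markov chain on a finite set $\mathcal S$, with rates $\lambda_{s,s'}$ and steady-state probabilities $p_s$. In mode $s$, the links in a set $A_s$ have healthy sensors. The readings $\hat X(t)$ satisfy
$$|\hat X_k(t)-X_k(t)|\le\nu\qquad\text{for }k\in A_{S(t)},\tag{3}$$
where $\nu\ge0$ is a known tolerance. The other readings are unrestricted and may depend on the entire path of $S$. This covers the zero readings of [1], as well as bias, distortion and deliberate spoofing.

A *policy* is a causal, possibly randomized rule that maps past readings to $\mu(t)$. It may use all the model data above, but it observes neither $F$ nor $S(t)$. We admit any policy whose closed loops are well posed, which includes all policies that update on a time grid.

A *scenario* consists of a vector $F\in\mathcal F$, deterministic initial densities, an initial law for the mode, and outflows and readings that satisfy (1)–(3). Following [1], we call a policy *stabilizing* if there is $Z<\infty$ such that in every scenario
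$$\limsup_{t\to\infty}\frac1t\int_0^t\mathrm E|X(t')|\,dt'\le Z,\tag{4}$$
where $|\cdot|$ is the one-norm.

## 3 Stability analysis

Call $F^1,\dots,F^L\in\mathcal F$ *confusable* if there are stationary copies $S^1,\dots,S^L$ of the mode process, on a common probability space, such that almost surely
$$F^i_k\ne F^j_k\ \Longrightarrow\ k\notin A_{S^i(t)}\cap A_{S^j(t)}\qquad\text{for all }i,j,k\text{ and }t\ge0.\tag{5}$$
The coupling need not be Markovian. Writing $\wedge$ for the componentwise minimum, define
$$\eta^*=\inf\big\{C(F^1\wedge\dots\wedge F^L):\ L\ge1,\ F^1,\dots,F^L\in\mathcal F\text{ confusable}\big\}.\tag{6}$$

**Theorem 1.** *In the model of Section 2, the following hold.*

1. *If $\eta>\eta^*$, no policy is stabilizing. Moreover, for every policy there is a scenario with $X(0)=0$ in which $\limsup_{t\to\infty}|X(t)|/t>0$ with probability at least $1/n$.*

2. *If $\eta<\eta^*$, then for all $B,\alpha>0$ there are a policy and a constant $\kappa$ such that, in every scenario with $|X(0)|\le B$,*
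$$\Pr\{|X(t)|\le\kappa\log(t+2)\text{ for all }t\ge0\}\ge1-\alpha.$$

3. *If $\eta<\eta^*$ and the links are parallel, there is a stabilizing policy. If $\mathcal F$ is convex, it remains stabilizing when $F$ varies measurably in time within $\mathcal F$.*

We call $\eta^*$ the *optimal resilience score*. We prove the necessary condition first, then develop the tools shared by the two sufficient conditions.

### 3.1 Proof of necessary condition

Let $\eta>\eta^*$. Choose a confusable family and a cut $K$ such that $c=F^1\wedge\dots\wedge F^L$ satisfies $\sum_{k\in K}c_k<\eta$. Subfamilies of a confusable family are confusable. Keeping one minimizer for each $k\in K$, we may assume $L\le n$. The sets
$$U_j=\{k\in K:F^j_k=c_k\}$$
cover $K$. Take copies $S^j$ as in (5), independent of the policy's random numbers.

For $k\in K$, let $v_k(t)$ be the flow assigned to the routes whose first link in $K$ is $k$. Then $\sum_{k\in K}v_k=\eta$. Run the policy in closed loop with
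$$\dot z_k=v_k-c_k(1-e^{-z_k}),\qquad z_k(0)=0,\qquad k\in K,$$
and the readings
$$\hat X_k(t)=\begin{cases}z_k(t)&\text{if }k\in U_j\cap A_{S^j(t)}\text{ for some }j,\\0&\text{otherwise.}\end{cases}$$

We show that this single run is consistent with $L$ scenarios. Scenario $j$ has capacities $F^j$ and mode process $S^j$. Each link $k\in U_j$ stores the flow $v_k$ and releases it at rate $c_k(1-e^{-z_k})$, in proportion to its route composition. All other traffic, on all links, is passed on at once. The densities are then $X^j_k=z_k$ for $k\in U_j$ and $X^j_k=0$ otherwise.

The lower bound in (2) holds by construction. The upper bound holds because no outflow exceeds $\eta+\sum_{k\in K}c_k<2\eta\le M$.

To check (3), suppose that sensor $k$ is healthy in $S^j(t)$. If $k\in U_j$, it reads $z_k$, which is correct. If $k\notin U_j$, then every $i$ with $k\in U_i$ has $F^i_k\ne F^j_k$. By (5), the sensor is faulty in all those copies. It therefore reads $0$, which is again correct.

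Finally,
$$\sum_{j=1}^L|X^j(t)|\ge\sum_{k\in K}z_k(t)\ge\Big(\eta-\sum_{k\in K}c_k\Big)t.$$
Taking expectations shows that (4) fails in some scenario. Also, on almost every sample path some $j$ has $\limsup|X^j(t)|/t>0$. One of these $L\le n$ events has probability at least $1/n$. $\square$

On parallel links, the argument does not need the freedom to discharge faster. Let $X^j$ start from zero and follow the equality $f_k=F^j_k(1-e^{-X_k})$. Let sensor $k$ read $X^j_k$ for any copy $j$ in which it is healthy, and zero if there is none. This is well defined by (5), and the same growth bound follows.

### 3.2 Construction of the routing policy

Assume from now on that $\eta<\eta^*$, and put
$$\delta=\frac{\min\{\eta^*-\eta,\ F_{\min},\ M/2\}}{4n},\qquad\Lambda=\max\{1,nM\}.$$
By (1)–(2), every density is $\Lambda$-Lipschitz in time.

*Screening the readings.* Given an integer $\tau\ge1$, sample time at the multiples of $2^{-\tau}$. A *block* is the list of modes sampled in an interval $[l\tau,(l+1)\tau)$. Let $\pi$ be the law of a block of the stationary chain. Given $\varepsilon_0>0$, call a sequence of $N$ blocks *typical* if its empirical distribution is within $\varepsilon_0$ of $\pi$ in the one-norm.

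**Lemma 1.** *There are $\tau$ and $\varepsilon_0,\gamma,\kappa_0>0$ such that the following hold for every $N$.*

*(a) From any initial mode, the first $N$ blocks of $S$ are typical with probability at least $1-\kappa_0e^{-\gamma N}$.*

*(b) Let $F^1,\dots,F^L\in\mathcal F$ with $L\le n$. If $L$ typical sequences satisfy (5) at all their sample times, then $F^1,\dots,F^L$ are confusable.*

The proof is in the Appendices. Divide time into *slots* $[(i-1)h,ih)$, $i\ge1$, where
$$h=N\tau\ge h_0:=\max\{\nu+1,\ \log(2M/\delta)\}.$$
A slot is typical if the true blocks in it form a typical sequence. Put
$$r=2\Lambda h,\qquad\rho=2nr=4n\Lambda h.$$

A vector $\xi\in\mathbb R^n_{\ge0}$ is *accepted* in a slot if there is a typical sequence $\omega$, called its *witness*, such that
$$\big|\lfloor\hat X_k(t)\rfloor-\xi_k\big|\le r\quad\text{for every sample time }t\text{ of the slot and every }k\in A_{\omega(t)}.$$
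If slot $i$ is typical, then $X(ih)$ is accepted, because $1+\nu+\Lambda h\le r$. Each decision of our policies will depend on finitely many rounded readings, so the policies are measurable.

The next lemma connects acceptance with formula (6).

**Lemma 2.** *Let $K$ be a cut, and let the vectors $\xi^j$, $j\in K$, be accepted in the same slot. There are sets $U_j\subseteq K$, $j\in K$, with two properties.*

*(a) $|\xi^j_k-\xi^k_k|\le2(n-1)r$ for all $k\in U_j$.*

*(b) If vectors $F^j\in\mathcal F$ and numbers $c_k$ satisfy $F^j_k\le c_k$ for all $j\in K$ and $k\in U_j$, then $\sum_{k\in K}c_k\ge\eta^*$.*

*Proof:* For each $k\in K$, form a graph on $K$ by joining $i$ and $j$ when $|\xi^i_k-\xi^j_k|\le2r$. Put $k$ in $U_j$ when $j$ lies in the component of $k$ in this graph. Then $k\in U_k$, and (a) holds.

For (b), let $G^j_k=\min\{c_k,M\}$ if $k\in U_j$, and $G^j_k=M$ otherwise. Since $G^j\ge F^j$, we have $G^j\in\mathcal F$.

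If $G^i_k\ne G^j_k$, then exactly one of $U_i,U_j$ contains $k$, so $|\xi^i_k-\xi^j_k|>2r$. No reading is within $r$ of both numbers. Hence the witnesses of $\xi^i$ and $\xi^j$ never declare sensor $k$ healthy at the same sample time. By Lemma 1(b), the vectors $G^j$ are confusable. Their minimum is at most $c_k$ at each $k\in K$, and (6) gives the claim. $\square$

*Routing on virtual densities.* A *certificate* is a vector $c\in[2\delta,M]^n$ with $C(c)\ge\eta+2n\delta$. Fix $\beta>0$. Given certificates $c(0),c(1),\dots$, set $Q(0)=0$ and
$$\mu_P(i)\propto\exp\Big(-\beta\sum_{k\in P}Q_k(i)\Big),\qquad Q_k(i+1)=\big(Q_k(i)+u_k(i)-c_k(i)+\delta\big)_+,\tag{7}$$
where $u(i)$ is the flow assigned by $\mu(i)$.

**Lemma 3.** *There is a constant $\bar Q$, depending only on $n,M,\delta,\beta$, such that $Q_k(i)\le\bar Q$ for all $k$, all $i$ and every sequence of certificates.*

This is the usual max-weight estimate, and we prove it in the Appendices. It remains to compute certificates that reflect the true service. A cut containing a link with $c_k=M$ will need no further check, since $M\ge\eta+2n\delta$.

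### 3.3 Proof of sufficient condition for acyclic networks

A link can fill up either because its capacity is low or because an upstream link releases stored traffic. To separate these causes, we observe later links over longer windows. Choose integers $R_1,\dots,R_n$ successively so that
$$\delta R_k\ge4n\Lambda+2\sum_{j<k}(5\Lambda R_j+\bar Q).\tag{8}$$
They do not depend on $N$. Put $H_k=R_kh$. Since $\delta\le\Lambda/8$, we have
$$\rho\le\delta H_k,\qquad2\Lambda H_k-\rho>\Lambda H_k+h.\tag{9}$$

For now, fix $N$ and assume $|X(0)|\le h$. The policy uses $\mu(i)$ on $[ih,(i+1)h)$. Let $\bar u_k(i)$ be the average assigned flow on $[ih-H_k,ih]$.

A *candidate at step $i$* is a vector $F\in\mathcal F$ together with nonnegative vectors $\xi(0),\dots,\xi(i)$ such that, for all $k$ and $1\le l\le i$:

- $\xi_k(0)\le h$ and $|\xi_k(l)-\xi_k(l-1)|\le\Lambda h$;
- $\xi(l)$ is accepted in slot $l$;
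- if $\xi_k(l)\ge2\Lambda H_k-\rho$, then
$$F_k\le\bar u_k(l)-\frac{\xi_k(l)-\xi_k(l-R_k)}{H_k}+\delta.\tag{10}$$

By (9), the premise of (10) forces $l>R_k$.

Let $y_k(i)$ be the supremum of $\xi_k(i)$ over the candidates at step $i$, or $0$ if there are none. Truncating a candidate gives a candidate, so
$$y_k(i+1)\le y_k(i)+\Lambda h.\tag{11}$$
Set $c_k(i)=M$ if $y_k(i)<2\Lambda H_k$. Otherwise set
$$c_k(i)=\min\Big\{M,\ \bar u_k(i)-\frac{y_k(i)-y_k(i-R_k)}{H_k}\Big\}.\tag{12}$$

*Step 1: $c(i)$ is a certificate, whatever the readings.* Suppose $c_k(i)<M$. Any candidate with $\xi_k(i)\ge y_k(i)-\rho$ meets the premise of (10) and has $\xi_k(i-R_k)\le y_k(i-R_k)$. Hence it satisfies
$$F_k\le c_k(i)+\rho/H_k+\delta\le c_k(i)+2\delta.\tag{13}$$
Such a candidate exists, so $c_k(i)\ge F_{\min}-2\delta\ge2\delta$.

Now let $K$ be a cut on which all $c_k(i)<M$. For each $j\in K$, choose a candidate $(F^j,\xi^j)$ with $\xi^j_j(i)\ge y_j(i)-r$. Apply Lemma 2 to the vectors $\xi^j(i)$. For $k\in U_j$, part (a) gives $\xi^j_k(i)\ge y_k(i)-\rho$, so (13) holds for $F^j_k$. Part (b) then gives
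$$\sum_{k\in K}c_k(i)\ge\eta^*-2n\delta\ge\eta+2n\delta.$$

*Step 2: all candidates are bounded.* We claim that
$$y_k(i)\le5\Lambda H_k+\bar Qh.\tag{14}$$
Let $i_0\le i$ be the last step with $y_k(i_0)<2\Lambda H_k$. It exists because $y_k(0)\le h$. By (11), $y_k(l)\le3\Lambda H_k$ for $i_0\le l\le i_0+R_k$, so we may assume $i>i_0+R_k$.

By (12), summing over $i_0+R_k<l\le i$ gives
$$\sum_l\frac{y_k(l)-y_k(l-R_k)}{H_k}\le\sum_l\big(\bar u_k(l)-c_k(l)\big)\le\eta R_k+\sum_l\big(u_k(l)-c_k(l)\big)\le\eta R_k+\bar Q.$$
The last inequality uses (7) and Lemma 3. The left side telescopes to
$$\frac1{H_k}\Big(\sum_{l=i-R_k+1}^{i}y_k(l)-\sum_{l=i_0+1}^{i_0+R_k}y_k(l)\Big)\ge\frac{(y_k(i)-\Lambda H_k)-3\Lambda H_k}{h},$$
where we used (11) again. Since $\eta\le\Lambda$, this proves (14).

*Step 3: the truth is a candidate as long as all slots are typical.* We use induction on $i$, with the true $F$ and $\xi(l)=X(lh)$. Only (10) at $l=i$ needs proof.

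If its premise holds, then (9) gives $X_k\ge h\ge\log(2M/\delta)$ throughout $[ih-H_k,ih]$. The outflow on this interval is therefore at least $F_k-\delta/2$.

Traffic entering link $k$ in this interval was either assigned to it during the interval or was on an earlier link at its start. By the induction hypothesis, (14) and (8), its total is at most
$$H_k\bar u_k(i)+\sum_{j<k}X_j(ih-H_k)\le H_k\big(\bar u_k(i)+\delta/2\big).$$
Subtracting the outflow gives (10).

Steps 2 and 3 yield an integer $\kappa_1\ge2$, independent of $N$, with the following property. If $|X(0)|\le h$ and the first $I$ slots are typical, then $|X(t)|\le\kappa_1h$ for all $t\le Ih$.

*Step 4: the infinite horizon.* Restart the policy in phases $m=0,1,\dots$. Phase $m$ uses $N_m=N_0\kappa_1^m$ and lasts $\lceil e^{\gamma N_m/2}\rceil$ slots. By Lemma 1(a), the probability that any slot of any phase is atypical is at most $2\kappa_0\sum_me^{-\gamma N_m/2}$. Choose $N_0$ so that this is at most $\alpha$ and $N_0\tau\ge\max\{B,h_0\}$.

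If all slots are typical, then $|X(t)|\le\kappa_1N_m\tau=N_{m+1}\tau$ throughout phase $m$. This is also the initial bound needed for phase $m+1$. In phase $m\ge1$, we have $t\ge e^{\gamma N_{m-1}/2}$, so $N_{m+1}\le(2\kappa_1^2/\gamma)\log t$. Part 2 follows. $\square$

### 3.4 Proof of sufficient condition for parallel links

To obtain (4), the policy must recover from atypical slots and from arbitrary initial states. We therefore compute each certificate from a single *epoch* of $R$ slots. Put
$$J=2^{n^2},\qquad\varepsilon=\frac{\delta}{4n\Lambda},\qquad R=\Big\lceil\frac{24n\Lambda J}{\delta}\Big\rceil,\qquad H=Rh.$$
Choose $N$ so that $h\ge h_0$ and $\kappa_0e^{-\gamma N}\le\varepsilon\delta/(2M)$. The policy uses $\mu(i)$ throughout the epoch $[iH,(i+1)H)$ and computes $c(i)$ at its end.

Consider one epoch, with assigned flow $u$, and number its slots $1,\dots,R$. A *candidate* is now a sequence of nonnegative vectors $\xi(0),\dots,\xi(R)$ such that:

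- $|\xi_k(l)-\xi_k(l-1)|\le\Lambda h$ for all $k,l$;
- $\xi(l)$ is accepted in slot $l$ for all but at most $\varepsilon R$ values of $l\ge1$;
- for all $l<l'$, there is $F\in\mathcal F$ with
$$F_k\le u_k-\frac{\xi_k(l')-\xi_k(l)}{(l'-l)h}+\delta\quad\text{for every }k\text{ with }\xi_k(R)\ge2\Lambda H.\tag{15}$$

With $\inf\emptyset=\infty$, define
$$c_k=\min\Big\{M,\ \inf\Big\{u_k-\frac{\xi_k(R)-\xi_k(0)}H:\ \xi\text{ a candidate},\ \xi_k(R)\ge5\Lambda H\Big\}\Big\}.\tag{16}$$

*Step 1: $c$ is a certificate, whatever the readings.* By (15), $c_k\ge F_{\min}-\delta\ge2\delta$. We may assume that all $c_k<M$. For each $k$, take any candidate $\xi^k$ with $\xi^k_k(R)\ge5\Lambda H$, and put $\sigma(l)=\sum_k\xi^k_k(l)$. Since $\sum_ku_k=\eta$, it suffices to prove
$$\sigma(R)-\sigma(0)\le-2n\delta H.\tag{17}$$

Call $l\ge1$ *regular* if all $n$ vectors $\xi^k(l)$ are accepted in slot $l$. At most $n\varepsilon R$ of the indices $1,\dots,R$ are not regular. Label each regular index with the sets $(U_1,\dots,U_n)$ supplied by Lemma 2. There are at most $J$ labels.

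Suppose that $l<l'$ have the same label, and let $k\in U_j$. At both indices, $\xi^j_k$ is within $\rho$ of $\xi^k_k$. The Lipschitz condition gives $\xi^j_k(R)\ge3\Lambda H-\rho\ge2\Lambda H$. Thus the vector $F^j$ that (15) provides for $\xi^j$ satisfies
$$F^j_k\le u_k-\frac{\xi^k_k(l')-\xi^k_k(l)-2\rho}{(l'-l)h}+\delta.$$
The right side does not depend on $j$. By Lemma 2(b), its sum over $k$ is at least $\eta^*\ge\eta+4n\delta$. Hence
$$\sigma(l')-\sigma(l)\le-3n\delta(l'-l)h+2n\rho.\tag{18}$$

Now move from $0$ to $R$ as follows. If the current index has a label that occurs later, jump to its last occurrence. Otherwise advance by one. There are at most $J$ jumps and at most $1+J+n\varepsilon R$ unit steps.

The quantity $\sigma(l)+3n\delta lh$ rises by at most $2n\rho=8n^2\Lambda h$ in a jump, by (18). It rises by at most $2n\Lambda h$ in a unit step. Its total rise is therefore at most
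$$12n^2\Lambda Jh+2n^2\Lambda\varepsilon H\le n\delta H.$$
This proves (17).

*Step 2: the truth is usually a candidate.* If a true density ends the epoch at $2\Lambda H$ or more, it is at least $h$ throughout the epoch. Its outflow is then at least $F_k-\delta$, so the true trajectory satisfies (15). If $F$ varies within a convex $\mathcal F$, use its time average between the two indices, which lies in $\mathcal F$.

Let $\chi_i$ indicate that epoch $i$ has more than $\varepsilon R$ atypical slots. When $\chi_i=0$, the true trajectory is a candidate. By Lemma 1(a) and Markov's inequality,
$$\mathrm E[\chi_i\mid S(t),\,t\le iH]\le\frac\delta{2M}.\tag{19}$$

*Step 3: the mean density is bounded.* Define
$$W_k(i)=\big(X_k(iH)/H-5\Lambda-Q_k(i)\big)_+.$$
If $\chi_i=0$, then by (16) either $X_k((i+1)H)<5\Lambda H$, or $X_k$ rises by at most $(u_k(i)-c_k(i))H$ over the epoch. In any epoch it rises by at most $u_k(i)H$. Together with (7), this gives
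$$W_k(i+1)\le\big(W_k(i)-\delta+M\chi_i\big)_+.$$

Let $\widetilde W_k\ge W_k$ solve this recursion with equality, from the same initial value. It depends only on the initial state and the past of $S$, and not on the faulty readings. By (19),
$$\mathrm E\,\widetilde W_k(i+1)^2\le\mathrm E\,\widetilde W_k(i)^2-\delta\,\mathrm E\,\widetilde W_k(i)+M^2.$$
Summing over $i$ bounds the long-run average of $\mathrm E\,\widetilde W_k(i)$ by $M^2/\delta$. Lemma 3 and the Lipschitz bound now give (4) with
$$Z=nH(6\Lambda+\bar Q+M^2/\delta).$$
This completes the proof of Theorem 1. $\square$

## 4 Resilience analysis

We now evaluate (6). The score always lies between
$$\underline\eta=C\Big(\inf_{F\in\mathcal F}F\Big)\qquad\text{and}\qquad\overline\eta=\inf_{F\in\mathcal F}C(F),$$
where the first infimum is componentwise. These are the scores with no working sensors and with perfect sensors, respectively. In the examples, $M$ is large and $\mathcal F$ is generated from the listed vectors by raising entries.

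Call a set $D$ of links *maskable* if two stationary copies of $S$ can be coupled so that no sensor in $D$ is ever healthy in both. Two vectors are confusable exactly when they differ on a maskable set. Subsets of maskable sets are maskable. If $D$ is maskable, then for every $t\ge0$ the stationary chain satisfies
$$\Pr\{\text{all of }D\text{ healthy on }[0,t]\}\le\Pr\{\text{all of }D\text{ faulty on }[0,t]\},\tag{20}$$
because the first event for one copy forces the second for the other.

### 4.1 Impact of transition rates

We first identify the fault processes that cost no throughput. A cut is *minimal* if no proper subset of it is a cut.

**Proposition 1.** *We have $\eta^*=\overline\eta$ for every $\mathcal F$ if and only if no minimal cut contains a maskable pair of links. If some minimal cut does, then $\eta^*/\overline\eta$ can be arbitrarily small. For two parallel links, $\eta^*=\underline\eta$ if $\{1,2\}$ is maskable, and $\eta^*=\overline\eta$ otherwise.*

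*Proof:* Suppose there is no such pair. Take a confusable family and a minimal cut $K$. Any two members differ on at most one link of $K$. This must always be the same link, since otherwise some two members would differ on two links. One member is therefore smallest on all of $K$, and its capacity on $K$ is at least $\overline\eta$. Since $C$ is a minimum over minimal cuts, $\eta^*=\overline\eta$.

Conversely, let $\{k,k'\}$ be a maskable pair in a minimal cut $K$. Let $F$ equal $\epsilon$ on $K\setminus\{k\}$ and $1$ elsewhere, and define $F'$ in the same way from $k'$. By minimality, some route meets $K$ only in $k$, so $C(F)\ge1$. Likewise $C(F')\ge1$. The two vectors are confusable, and $C(F\wedge F')\le n\epsilon$.

For two parallel links with $\{1,2\}$ maskable, any two vectors are confusable. Choosing one that nearly minimizes $F_1$ and one that nearly minimizes $F_2$ gives $\eta^*=\underline\eta$. $\square$

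Consider the four-mode chain of [1], in which both sensors are healthy in mode 1 and both are faulty in mode 4. With $q_s=\sum_{s'\ne s}\lambda_{s,s'}$, condition (20) becomes $p_1e^{-q_1t}\le p_4e^{-q_4t}$. Letting $t\to\infty$ gives
$$q_4>q_1\ \Longrightarrow\ \eta^*=\overline\eta.\tag{21}$$
So nothing is lost if total blackouts are shorter, on average, than fully healthy spells. False readings then cannot imitate the long healthy runs of the truth.

Every positive steady-state distribution is compatible with (21), including one with $p_4=0.99$. To see this, take $\lambda_{s,s'}=w_{ss'}/p_s$ with symmetric weights $w$, and make the weights at mode 1 small. On the other hand, Proposition 2 below shows that two independent two-state sensors with $p_1=\dots=p_4=1/4$ give only $\underline\eta$. The steady-state probabilities therefore do not determine the optimal score.

Memory is essential for this. Let $\mathcal F$ be generated by $(1,\epsilon)$ and $(\epsilon,1)$, and let faulty sensors read zero. A fixed function of the current readings sends at least half the demand to one particular link in mode 4. That link may be the weak one, so the argument of [1] limits the throughput to $2\epsilon/p_4$. Under (21), the optimal score is $1+\epsilon$.

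### 4.2 Impact of repair times

Suppose now that the sensors are independent. Sensor $k$ fails at rate $a_k$, and its repair consists of $d_k$ exponential stages of rate $b_k$. Its fault probability is $d_ka_k/(d_ka_k+b_k)$. Call it *reliable* if this is less than $d_k/(d_k+1)$, or equivalently if $a_k<b_k$.

**Proposition 2.** *For these sensors, $\eta^*$ is the infimum of $C(F^1\wedge\dots\wedge F^L)$ over finite families in $\mathcal F$ that agree on all reliable links. In particular, identical sensors with $d$ stages and fault probability $p$ give*
$$\eta^*=\begin{cases}\overline\eta,&p<d/(d+1),\\ \underline\eta,&p\ge d/(d+1).\end{cases}$$

*Proof:* Consider one sensor and drop its index. The left side of (20) is a positive multiple of $e^{-at}$, and the right side is $O(t^{d-1}e^{-bt})$. A reliable link is therefore not maskable, and confusable vectors agree on it.

If $a\ge b$, denote the healthy state by $0$ and the repair stages by $1,\dots,d$. Let two copies move independently on the pairs other than $(0,0)$, except at $(0,d)$ and $(d,0)$. From $(0,d)$, move to $(1,0)$ at rate $b$ and to $(1,d)$ at rate $a-b$. Treat $(d,0)$ symmetrically. Each copy has the correct rates, and $(0,0)$ is never reached. Start this pair chain in a steady state.

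Now take a family that agrees on the reliable links. On every other link, raise all nonminimal entries to $M$, which leaves the minimum unchanged. Give the first copy of that sensor to the members with the minimal entry and the second copy to the rest. On reliable links, use one common copy. Doing this independently across links gives (5). $\square$

With exponential repairs, the threshold is the familiar one half. More regular repairs push it toward one, even when the mean repair time is unchanged.

### 4.3 Impact of correlation

Finally, let each sensor, viewed alone, be a two-state chain with failure rate $a$, repair rate $b$ and fault probability $p=a/(a+b)$. We vary only the dependence between the sensors.

**Proposition 3.** *For these sensors, the following hold.*

1. *Among all mode processes with these marginals, independent sensors minimize $\eta^*$.*

2. *Suppose that shocks of rate $a$ disable all sensors at once, and repairs are independent. Then $D$ is maskable if and only if $|D|\le p/(1-p)$. Hence $\eta^*=\overline\eta$ whenever $p<2/3$.*

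3. *Suppose that all sensors fail together and recover together. Then $L$ distinct vectors are confusable if and only if $L\le1/(1-p)$.*

*Proof:* 1. If $p<1/2$, then (20) at $t=0$ shows that no link is maskable. Thus $\eta^*=\overline\eta$ under any dependence. If $p\ge1/2$, independence gives the least possible value $\underline\eta$, by Proposition 2.

2. For nonempty $D$, the two sides of (20) are positive multiples of $e^{-at}$ and $e^{-|D|bt}$. So $|D|b\le a$ is necessary.

Assume this inequality. Let the two copies have healthy sets $A,A'$ with $A\cap A'\cap D=\emptyset$. Whenever the first copy repairs a sensor in $A'\cap D$, shock the second copy at the same instant. Shock the second copy on its own at the remaining rate $a-b|A'\cap D|\ge0$. Apply the same rules with the copies exchanged, and let all other repairs occur independently. Both copies have the correct rates, and the constraint is preserved. A steady state of this pair chain shows that $D$ is maskable. The last claim follows from Proposition 1.

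3. Distinct vectors require copies that are never healthy together, so $L(1-p)\le1$ is necessary. This inequality is equivalent to $a\ge(L-1)b$. When it holds, use a stationary chain on $\{0,\dots,L\}$, in which copy $j\ge1$ is healthy exactly in state $j$. From every state, move to each other nonzero state at rate $b$. From each nonzero state, move to $0$ at rate $a-(L-1)b$. Each copy then fails at rate $a$ and recovers at rate $b$. $\square$

As an example, take $n$ parallel links of unit capacity, at most one of which has lost capacity $\theta\in(0,1)$. With independent sensors, the score drops from $n-\theta$ to $n-n\theta$ at $p=1/2$. If the sensors fail and recover together, it descends a staircase:
$$\eta^*=n-\theta\min\Big\{n,\Big\lfloor\frac1{1-p}\Big\rfloor\Big\}.$$
Xie and Jin [1] found that correlation improves their lower bound for logit routing. Proposition 3 shows that correlation can also raise the exact optimum over all policies.

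The couplings in Propositions 2 and 3 are Markov chains in which each copy keeps its own rates. The other copies can thus be simulated from the past of the true one, using private randomness. The losses in those two propositions require no knowledge of future faults.

## 5 Concluding remarks

For acyclic networks with one origin, one destination and uncertain service guarantees, we have identified the demand at which arbitrary faulty readings defeat every routing policy. It is a min-cut capacity determined by the avoidance couplings of the fault chain. The formula shows that the regularity of repairs and the dependence between faults can matter more than the fraction of wrong readings.

Several questions remain open. First, on networks other than parallel links we proved a logarithmic bound with high probability, and we do not know whether (4) is attainable up to $\eta^*$. Second, we did not treat the critical case $\eta=\eta^*$. Third, for a general fault chain the score may be higher when faulty readings cannot anticipate future faults. Last, our policies need the fault rates and use long observation windows. It would be useful to find efficient policies and the smallest achievable densities.

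## Appendices

### Proof of Lemma 1

We begin with (b). Condition (5) depends on the vectors only through their *pattern*, which consists of $L$ and the set of triples $(i,j,k)$ with $F^i_k\ne F^j_k$. There are finitely many patterns with $L\le n$. Fix one.

The sample times of the first block form the set
$$\mathcal T_\tau=\{i2^{-\tau}:0\le i<\tau2^\tau\}.$$
These sets increase to the nonnegative dyadic rationals. Consider the probability laws on $L$-tuples of blocks under which (5) holds on $\mathcal T_\tau$. Let $\Gamma_\tau$ be the set of their $L$-tuples of marginals. It is a compact, possibly empty, subset of a finite-dimensional space.

Suppose that $(\pi,\dots,\pi)\in\Gamma_\tau$ for every $\tau$, where $\pi$ is the block law for that $\tau$. A diagonal subsequence and Kolmogorov's extension theorem give $L$ processes indexed by the dyadic times that satisfy (5). Each has the law of the stationary chain restricted to those times. Their right limits therefore exist almost surely and define stationary copies of $S$. Since $\mathcal S$ is finite, (5) passes to these limits. The pattern is then confusable.

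Thus, for each nonconfusable pattern, $(\pi,\dots,\pi)\notin\Gamma_\tau$ for some $\tau$. By restriction, the same holds for all larger $\tau$. Choose one $\tau$ that works for all such patterns. By compactness, there is $\varepsilon_0>0$ such that none of their sets $\Gamma_\tau$ contains a tuple whose entries are all within $\varepsilon_0$ of $\pi$.

If $L$ typical sequences satisfy (5), the marginals of their joint empirical distribution form exactly such a tuple. Their pattern must therefore be confusable, which proves (b).

For (a), we use the following consequence of [15]. In a finite Markov chain with positive transition probabilities, the empirical distribution of $N$ steps deviates from the stationary law by more than a fixed amount with probability at most $\kappa_0e^{-\gamma N}$. The constants $\kappa_0,\gamma>0$ do not depend on $N$ or on the initial state. The successive blocks of $S$ form such a chain, because an irreducible continuous-time chain has positive transition probabilities over every positive time. $\square$

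### Proof of Lemma 3

Drop the step index, and put $Q(P)=\sum_{k\in P}Q_k$. The vector with entries $c_k-2\delta$ is nonnegative and has min-cut capacity at least $\eta$. By the max-flow min-cut theorem, it supports a route flow of value $\eta$. Hence
$$\sum_kQ_k(c_k-2\delta)\ge\eta\min_PQ(P).$$
For the logit rule,
$$\sum_P\mu_PQ(P)=-\frac1\beta\log\sum_Pe^{-\beta Q(P)}-\frac1\beta\sum_P\mu_P\log\mu_P\le\min_PQ(P)+\frac{\log|\mathcal P|}\beta.$$
We also have $\sum_kQ_ku_k=\eta\sum_P\mu_PQ(P)$, $|\mathcal P|\le2^n$, $\eta\le M/2$ and $|u_k-c_k+\delta|\le M$. Squaring (7) therefore gives
$$\sum_kQ_k(i+1)^2-\sum_kQ_k(i)^2\le-2\delta|Q(i)|+\frac{nM}\beta+nM^2.$$
The sum of squares cannot increase while $|Q(i)|\ge(nM/\beta+nM^2)/(2\delta)$. Each coordinate changes by at most $M$ per step, and $Q(0)=0$. The bound follows. $\square$
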